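# A FASTER THAN ACCELERATED RATE FOR SUMS OF SMOOTH CONVEX FUNCTIONS OF FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

Penalty functions are often sums of many terms, each involving few variables. We minimize a known convex function plus an average of convex terms. Each term depends on $d$ affine forms which range over the unit ball, and has a bounded gradient and a Lipschitz $p$th derivative, $p\ge1$. A cycle linearizes every term once, at a point chosen for that term; other computation is not counted. A deterministic algorithm is given which attains accuracy $\epsilon$ in $\epsilon^{-1/(p+2)}$ cycles, apart from factors polynomial in $p$, $d$ and $\ln(1/\epsilon)$. The numbers of terms and variables do not enter. For Lipschitz gradients this replaces the $\epsilon^{-1/2}$ of accelerated gradient methods by $\epsilon^{-1/3}$. For fixed $p$, a lower bound for all randomized algorithms matches the result up to logarithmic factors when $d$ is of order $\ln(1/\epsilon)$.

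## 1. Introduction

Lasdon [1] argued that a general purpose minimizer wastes the structure of a penalty function. His algorithm linearizes the constraints separately, builds an approximating function from the results, and minimizes it. He accepted an expensive direction finding problem in return for fewer cycles, and proved convergence in the limit. This leaves a basic question. How many cycles can be saved by treating the terms separately?

With no further structure, the lower bounds of Nemirovski and Yudin [2] apply to a single term. We therefore study the partially separable case [3], in which every term depends on only $d$ affine forms, while the number of terms and their coupling are arbitrary. Sparse constraints, network problems and finite element energies have this form.

The best bounds known to us which are independent of the number $m$ of terms make no use of $d$. For Lipschitz gradients, acceleration gives $O(\epsilon^{-1/2})$ cycles [4]. For Lipschitz $p$th derivatives, methods using $p$ derivatives give essentially $\epsilon^{-1/(p+1)}$ in the weighted $\ell_{p+1}$ norm [5]. The optimal Euclidean exponent is $2/(3p+1)$ [5, 6], but for $p\ge2$ the Euclidean constants of our problem grow with $m$.

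The closest work exploiting low dimension is that of Dong, Jiang, Lee, Padmanabhan and Ye [7]. They need only $O(md\ln(md/\epsilon))$ evaluations of individual terms, fewer in total than we use, but make them sequentially. Interior point methods take about $\sqrt{md}$ iterations, as discussed there. Parshakova, Zhang and Boyd [8] use the same kind of access as we do, and give a convergent bundle method. Scalar terms are treated in [9, 10].

We show that low dimension is worth one further power of the cycle count at every order of smoothness. For fixed $p$ and $d$, the error after $N$ cycles is $N^{-(p+2)}$ up to logarithms, and first derivatives suffice. No better exponent holds for all $d$.

The algorithm is a restarted Peaceman–Rachford splitting [11] in which each term selects its own metric. Its speed depends on the asymmetry of the level sets of the individual terms. Smoothness limits the asymmetry of high level sets. Centering by a barrier limits that of low ones. The two estimates cross at the exponent $1/(p+2)$.

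The barrier is the entropic barrier [12]. Combining it with cuts on an outer model follows [7], and the shallow cut estimate is from [13]. Symmetric models of a Bregman distance appear in the iterative refinement method of [14].

## 2. The problem and the main theorems

Let $B$ be the closed unit ball of $E^d$, and write $\|w\|_M=\langle w,Mw\rangle^{1/2}$.

**Problem PS.** Minimize
$$P(x)=h(x)+\sum_{i=1}^m\omega_if_i(A_ix)\qquad\text{subject to } x\in F. \tag{2.1}$$

**Assumption 1.** $F\subset E^n$ is nonempty, compact and convex, and $h$ is continuous and convex on $F$. The weights are positive with $\sum\omega_i\le1$. Each $A_i$ is affine with $A_iF\subseteq B$. These data are known.

**Assumption 2.** Each $f_i$ is convex and differentiable on a neighborhood of $2B$, and $|\nabla f_i|\le1$ on $B$. Along every unit speed segment in $2B$, its $p$th derivative is $L$-Lipschitz. The integer $p\ge1$ and the number $L>0$ are known.

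In one *cycle* an algorithm chooses a point $w_i$ for every $i$ and receives all $f_i(w_i)$ and $\nabla f_i(w_i)$. This takes as many term evaluations as one gradient of the sum. An *$\epsilon$-solution* is an $x\in F$ with $P(x)\le\min_FP+\epsilon$. For $0<\epsilon\le1$ put
$$K=(L/\epsilon)^{1/(p+2)},\qquad \Lambda=\ln(3d/\epsilon).$$

**Theorem 1.** *Under assumptions 1 and 2, a deterministic algorithm finds an $\epsilon$-solution in*
$$O\big(p^2d^5\Lambda^4(1+K)\big)$$
*cycles. The implied constant is absolute.*

**Theorem 2.** *Let $d\ge3$, $p\ge1$ and $0<\epsilon\le L\le1$. There are data satisfying assumption 1 with the following property. If a randomized algorithm uses at most $N$ cycles and, for all terms satisfying assumption 2, finds an $\epsilon$-solution with probability at least $1/2$, then*
$$N\ge\Big\lfloor10^{-10}\Big(\frac K{12dp}\Big)^{(d-2)/(d+2)}\Big\rfloor .$$
*This holds even if each evaluation returns all existing derivatives.*

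For fixed $p$, $L=1$ and $d$ of order $\ln(1/\epsilon)$, both bounds are $\epsilon^{-1/(p+2)}$ up to powers of $\ln(1/\epsilon)$.

As an example, consider the exterior penalty function
$$h(x)+\frac{k}{2m}\sum_i\min(0,g_i(A_ix))^2$$
of [1, section 7], with $k\ge1$. Let the $g_i$ be concave, with values, gradients and gradient Lipschitz constants bounded by one on $2B$. After division by $k$, theorem 1 applies with $p=1$ and $L=2$. The cycle count grows as $(k/\epsilon)^{1/3}$ up to logarithms, where acceleration gives $(k/\epsilon)^{1/2}$.

Sections 3–6 prove theorem 1, and section 7 proves theorem 2.

## 3. Reduction to a single term

At step $t$, each term supplies a known finite convex approximating function $\varphi_{it}$ on $E^d$. We then solve

**Problem DF.** Minimize $h(x)+\sum_i\omega_i\varphi_{it}(A_ix)$ over $F$.

Let $x^t$ be a solution and $\xi_{it}=A_ix^t$. By the subdifferential sum rule there are multipliers $y_{it}\in\partial\varphi_{it}(\xi_{it})$ such that
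$$h(x^t)-h(x)\le\sum_i\omega_i\langle y_{it},A_ix-\xi_{it}\rangle\qquad\text{for all }x\in F. \tag{3.1}$$

Fix one term and drop its index. Put
$$D(w,w')=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\ge0 .$$
A *reference pair* is any $(z,z')\in B\times B$. With it we associate
$$y=\nabla f(z'),\qquad \Gamma(\xi,\zeta)=\langle\xi-z,\zeta-y\rangle+D(z,z'). \tag{3.2}$$
Reference pairs occur only in the analysis.

**Lemma 1.** *Let $\bar x=\sum_t\pi_tx^t$ be a convex combination, and let $x^*$ solve PS. With reference pairs $(A_ix^*,A_i\bar x)$,*
$$P(\bar x)-P(x^*)\le-\sum_i\omega_i\sum_t\pi_t\Gamma_i(\xi_{it},y_{it}).$$

*Proof.* Since $\sum\pi_t\xi_t=z'$,
$$\sum_t\pi_t\Gamma(\xi_t,y_t)=f(z)-f(z')+\sum_t\pi_t\langle y_t,\xi_t-z\rangle .$$
Sum over the terms, and use (3.1) and the convexity of $h$. ∎

It therefore suffices for each term to keep its average of $\Gamma$ above $-\epsilon$ for every reference pair, whatever points of the graphs of $\partial\varphi_t$ are returned by DF.

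## 4. Barrier centers

A *$\lambda$-center* consists of $u,v\in B$, a positive definite matrix $\Sigma$, and a function $U(w)=f(w)-\langle v,w\rangle+c$, with two properties.

(a) For all $w\in B$,
$$U(w)\ge0,\qquad \|w-u\|_{\Sigma^{-1}}\le2d\,(U(w)/\lambda+4).$$

(b) The $2d$ *test points* $u\pm\frac14\Sigma^{1/2}e_l$, where $e_l$ are the coordinate vectors, lie in $B$ and satisfy $U\le11\lambda$.

By convexity, also $U(u)\le11\lambda$.

**Theorem 3.** *Let $q$ be a known continuous convex function on a nonempty compact convex set $Z\subseteq B$. With $O(d^2\ln(2+d/\lambda))$ linearizations of $f$, one can find a $\lambda$-center in which $v$ minimizes $\langle u,\cdot\rangle+q$ over $Z$.*

The proof uses two published results.

First, let the random variable $X$ have a log-concave density, mean zero and variance one. Then its density is at most one, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>s)\le e^{1-s}$ [15, section 5]. The last bound gives $\mathbf Ee^{X/2}\le2\sqrt e$.

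Second, apply the center of gravity method to a convex function on $B$ whose values differ by at most 4. After $s$ steps the best value found is within $4(1-1/e)^{s/d}$ of the minimum [16, theorem 2.1].

**Lemma 2.** *Let $V$ be continuous and convex on $B$ with minimum zero. Let $u$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-V}$ on $B$. Then*

*(i) $\mathbf Ee^{V/2}\le2^d$;*

*(ii) $\|w-u\|_{\Sigma^{-1}}\le2V(w)+8d$ for $w\in B$;*

*(iii) a closed halfspace containing a point $w$ with $\|w-u\|_{\Sigma^{-1}}\le1/4$ has probability at least $1/e-1/4$.*

*Proof.* For convex $G$ and $w\in B$, integration over $(w+B)/2$ gives
$$\int_Be^{-G}\ge2^{-d}e^{-G(w)/2}\int_Be^{-G/2}. \tag{4.1}$$
Taking $G=V$, with $w$ a minimizer, proves (i).

Let $\ell$ be affine with mean zero and variance one, and take $G=V-\ell/2$. The left side of (4.1) is at most $2\sqrt e\int e^{-V}$. By $V\ge0$ and Jensen's inequality, $\int e^{-G/2}\ge\int e^{-V}$. Hence
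$$G(w)\ge-2(d+1)\ln2-1\ge-4d .$$
The largest possible $\ell(w)$ is $\|w-u\|_{\Sigma^{-1}}$, which proves (ii).

The halfspace in (iii) contains $\{\ell\ge1/4\}$ for one such $\ell$, so the quoted bounds apply. ∎

*Proof of theorem 3.* Put $\mu=\lambda/d$. Let $\hat f\le f$ be the maximum of the linearizations collected so far. Conjugates are taken over $B$, so that $f^*(v)=\max_{w\in B}(\langle v,w\rangle-f(w))$. Define
$$\Psi(v)=\mu\ln\Big(\frac1{\operatorname{vol}B}\int_Be^{(\langle v,w\rangle-\hat f(w))/\mu}dw\Big),\qquad r(w)=\max_{v\in Z}(-\langle v,w\rangle-q(v)).$$
The function $r$ is convex and 1-Lipschitz. Proceed as follows.

0. Run the center of gravity method on $f+r$ for enough steps, at least one, to guarantee accuracy $\mu$. Collect the linearizations of $f$.
1. Let $v$ minimize $\Psi+q$ over $Z$. Put $c=\hat f^*(v)$ and $V=(\hat f-\langle v,\cdot\rangle+c)/\mu$. Take $u,\Sigma$ from lemma 2.
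2. Linearize $f$ at the test points. Stop if $U\le11\lambda$ at all of them. Otherwise add the linearizations to $\hat f$ and return to step 1.

The test points lie in $B$ by (iii). Property (a) follows from (ii) and $U\ge\mu V$. Since $\nabla\Psi(v)=u$, the vector $v$ has the required minimizing property. It remains to count the returns to step 1.

Put $W=\min_Z(\Psi+q)$ and $W^*=\min_Z(f^*+q)$. By the minimax theorem, $W^*=-\min_B(f+r)$, and likewise for $\hat f$. The run in step 0 is also a valid run on $\hat f+r$, with the same values. Thus $\min(f+r)\le\min(\hat f+r)+\mu$. Since $\Psi\le\hat f^*$, initially $W\le W^*+\mu$.

The function $\langle v,\cdot\rangle-\hat f$ is 2-Lipschitz. Integrate over the copy of $B$ contracted toward its maximizer by the factor $\min(1,\mu)$. Using $\hat f^*\ge f^*$, we find that always
$$W\ge W^*-4\mu-d\mu\max(0,\ln(1/\mu)).$$

Suppose a test fails. With $v,c$ unchanged, the new $V$ exceeds $11d$ on a halfspace containing the test point. By (i), the old $V$ exceeds $11d-1$ with probability at most $2^de^{-(11d-1)/2}\le2e^{-5}$. Hence $V$ rises by at least one on a set of probability at least $1/e-1/4-2e^{-5}>0.1$. The integral is multiplied by less than $e^{-0.06}$, so $W$ falls by at least $0.06\mu$.

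There are therefore $O(d\ln(2+1/\mu))$ returns, each costing $2d$ linearizations. ∎

From now on set
$$\eta=\epsilon/13,\qquad\tau=\min\{1/2,(\eta/L)^{1/(p+2)}\},\qquad\alpha=352(p^2+d^{3/2})/\tau .$$
For an $\eta$-center and a reference pair, define
$$\sigma=U(z)+D(u,z')+\eta\ge\eta .$$
Expanding (3.2) gives
$$\Gamma(u,v)=U(z)-U(u)+D(u,z')\ge\sigma-12\eta. \tag{4.2}$$

The next estimate is the source of the exponent, and the only place where the $p$th derivative is used.

**Theorem 4.** *For every $\eta$-center and every reference pair,*
$$|\langle z-u,y-v\rangle|\le\alpha\sigma .$$

*Proof.* For $w\in2B$,
$$\langle w-u,y-v\rangle=U(w)-U(u)+D(u,z')-D(w,z')\le U(w)+D(u,z'). \tag{4.3}$$

Suppose first that $\sigma\le\eta/\tau$. At the test points, (4.3) gives $\|y-v\|_\Sigma\le44\sqrt d\,\sigma$. Property (a) gives $\|z-u\|_{\Sigma^{-1}}\le8d\sigma/\eta$. The product of these bounds is at most $352d^{3/2}\sigma/\tau$.

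Now suppose $\sigma>\eta/\tau$, so that $L\tau^{p+1}\le\sigma$. Taking $w=z$ in (4.3) gives $\langle z-u,y-v\rangle\le\sigma$.

For the other sign, put $\chi(s)=U(u+s(z-u))$. Then $0\le\chi\le11\sigma$ on $[0,1]$. On $[-\tau,\tau]$, the Taylor polynomial of degree $p$ at zero differs from $\chi$ by at most
$$L(2\tau)^{p+1}/(p+1)!\le2\sigma .$$
By the extremal property of the Chebyshev polynomial $T_p$, a polynomial of degree at most $p$ bounded by $M$ on $[0,\tau]$ is bounded at $-\tau/p^2$ by
$$MT_p(1+2/p^2)\le M\cosh2<4M .$$
Hence $\chi(-\tau/p^2)\le4\cdot13\sigma+2\sigma$. Taking $w=u-\tau(z-u)/p^2$ in (4.3) yields
$$-\langle z-u,y-v\rangle\le55p^2\sigma/\tau .\qquad∎$$

Centers will replace proximal steps. Given $b\in E^d$ and a positive definite $H$, apply theorem 3 with $\lambda=\eta$, $Z=B$ and $q(v)=\frac12\|v\|_H^2-\langle b,v\rangle$. Put $\tilde u=b-Hv$, and call $(\tilde u,v)$ the *response* to $(b,H)$. Since $y\in B$, optimality of $v$ gives $\langle u-\tilde u,y-v\rangle\ge0$. Therefore
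$$\Gamma(\tilde u,v)\ge\Gamma(u,v)\ge\sigma-12\eta. \tag{4.4}$$

## 5. The approximating functions

Define
$$J=\lceil\log_2(9/\eta)\rceil,\quad\lambda_j=2^j\eta,\quad\beta=7216\,d^{3/2}\sqrt{J+1}\,\alpha,\quad T=\lceil3320J\beta\rceil .$$

A *frame* for one term consists of vectors $\xi^0,y^0$ and Euclidean norms $|\cdot|_0\ge\dots\ge|\cdot|_J$, with dual norms $|\cdot|_j^*$. A reference pair *has size $S$* in the frame, where $\eta\le S\le9$, if for all $j$
$$|z-\xi^0|_j\le1+S/\lambda_j,\qquad|y-y^0|_j^*\le\beta\lambda_j(1+S/\lambda_j). \tag{5.1}$$
The appropriate norm is one with $\lambda_j$ near $S$. Since $S$ is unknown, the term starts at level $j=0$ and moves upward when it sees a large displacement.

At level $j$ write $|\xi|_j=|Q\xi|$, with $Q$ symmetric positive definite. We use the *local coordinates*
$$\xi\mapsto Q(\xi-\xi^0)\ \text{ for points},\qquad\zeta\mapsto Q^{-1}(\zeta-y^0)/(\beta\lambda_j)\ \text{ for gradients}.$$
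A function $\varphi$ in these coordinates stands for $\langle y^0,\xi\rangle+\beta\lambda_j\varphi(Q(\xi-\xi^0))$. The other norms are carried along, and $\Gamma$ is measured in units of $\beta\lambda_j$.

The term keeps a vector $a$. For $j<J$ its approximating function is
$$\varphi(\xi)=\max_{|\zeta|\le20}\big(\langle\zeta,\xi-a\rangle-\tfrac12|\zeta|^2\big)+\max\Big\{0,\ \max_{j\le l\le J}2^{l-j+1}(|\xi|_l-33)\Big\}. \tag{5.2}$$
For $j=J$ it is $\frac12|\xi-a|^2$. The second part of (5.2) is a wall, which limits the harm done by a step taken at too low a level.

A *stage* begins with $j=0$ and $a=0$. It consists of $T$ steps of the following form.

1. Supply $\varphi$ to DF and receive $(\xi_t,y_t)$.
2. If $j<J$ and $|\xi_t-a|>20$, end the step by a promotion.
3. Otherwise compute a response with $\tilde u_t+v_t=\xi_t+y_t$, and put $a^+=\tilde u_t-v_t$.
4. If $j<J$ and $|a^+|>12$, end the step by a promotion. Otherwise *accept* the step and replace $a$ by $a^+$.

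A *promotion* increases $j$ by one and resets $a$ to zero. In the original coordinates, item 3 is the response to $H=Q^{-2}/(\beta\lambda_j)$ and $b=\xi_t+Hy_t$.

Let $I$ be the set of accepted steps. There are at most $J$ promotions, so $|I|\ge T/2$.

**Theorem 5.** *If a reference pair has size $S$ in the frame, then, in the original units,*
$$\sum_{t=1}^T\Gamma(\xi_t,y_t)\ge\sum_{t\in I}\sigma_t-12\eta T-830J\beta S. \tag{5.3}$$

*Proof.* Let $l$ be the least index with $\lambda_l\ge S$. Then $\lambda_l\le2S$. Call level $j$ *high* if $j\ge l$, and *low* otherwise.

Assign a benchmark to each step. It is $\Gamma(\tilde u_t,v_t)$ for accepted steps, and for promotions by item 4 from high levels. It is zero for all other promotions. By (4.4), the benchmarks total at least $\sum_I\sigma_t-12\eta T$. The *surplus* of a level is the sum over its steps of $\Gamma(\xi_t,y_t)$ minus the benchmark.

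Work in the local coordinates of level $j$. Put $\rho=1+S/\lambda_j$ and $a^*=z-y$. Then $|z|,|y|\le\rho$ and $|a^*|\le2\rho$.

If item 3 is reached with $j<J$, then $|\xi_t-a|\le20$ and $|\xi_t|\le32$. The wall vanishes near $\xi_t$, so $\xi_t-y_t=a$. This also holds for $j=J$. The identity $4\langle\xi,\zeta\rangle=|\xi+\zeta|^2-|\xi-\zeta|^2$ gives
$$\Gamma(\xi_t,y_t)-\Gamma(\tilde u_t,v_t)=\tfrac14\big(|a^+-a^*|^2-|a-a^*|^2\big).$$
Steps which carry the vector from $0$ to $a$ thus contribute
$$\tfrac14|a|^2-\tfrac12\langle a,a^*\rangle. \tag{5.4}$$

*High levels.* Here $\rho\le2$, so (5.4) is at least $-4$. If the level ends by item 4, then (5.4), taken at $a^+$, is at least $12$.

If it ends by item 2, write $\xi_t=a+se$ with $|e|=1$ and $s>20$. Then $y_t=20e+y''$, where $y''$ is a subgradient of the wall. The wall is zero at $z$, so $\langle\xi_t-z,y''\rangle\ge0$. Consequently
$$\Gamma(\xi_t,y_t)\ge\langle se+a-z,20e-y\rangle\ge18s-14\cdot22\ge52 .$$

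A high level ending in a promotion therefore has surplus at least $12\beta\lambda_j$ in the original units. This covers a possible deficit of $4\beta\lambda_{j+1}$ at the next level. Together the high levels have surplus at least $-4\beta\lambda_l\ge-8\beta S$.

*Low levels.* Since $|a|\le12$, the accepted steps contribute at least $-12\rho$ by (5.4). Consider the promotion step, if there is one. By (5.1) and (5.2),
$$\varphi(z)\le20(\rho+12)+2S/\lambda_j\le262\rho .$$
Using (5.1) at level $l$, together with $2^{l-j}\le2\rho$,
$$\langle\xi_t-z,y\rangle\le2^{l-j+1}(|\xi_t|_l+2)\le\varphi(\xi_t)+140\rho .$$
Convexity gives $\langle\xi_t-z,y_t\rangle\ge\varphi(\xi_t)-\varphi(z)$. Hence $\Gamma(\xi_t,y_t)\ge-402\rho$.

Since $\rho\le2S/\lambda_j$, the surplus of the level in the original units is at least $-414\rho\beta\lambda_j\ge-828\beta S$. There are at most $J$ low levels, and $J\ge4$. Adding the surpluses proves (5.3). ∎

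## 6. Convergence

The positive sum in (5.3) will pay for the last term of (5.3) in the following stage. For this we need a new frame.

**Theorem 6.** *After a stage, $J+1$ applications of theorem 3 and one further linearization produce a frame in which every reference pair has size*
$$S=\frac1{|I|}\sum_{t\in I}\sigma_t .$$

*Proof.* Let bars denote averages over the centers of the accepted steps, and let $\bar D(w)$ be the average of $D(u_t,w)$. Then $S=\bar U(z)+\bar D(z')+\eta$. On $B$ we have $U_t\le11\eta+4$ and $D\le4$, so $\eta\le S\le9$.

For each $j=0,\dots,J$, apply theorem 3 with $Z=\{\bar v\}$ to obtain a $\lambda_j$-center $(u^j,\bar v,\Sigma_j,U^j)$. Set $\xi^0=u^0$ and $y^0=\nabla f(\bar u)$.

The functions $U^j$ and $\bar U$ are nonnegative on $B$ and differ by a constant. Hence $U^j\le\bar U+11\lambda_j$ on $B$. Also, if $w$ is $u^j$ or one of its test points,
$$\bar U(w)\le\bar U(z)+11\lambda_j. \tag{6.1}$$
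Applying property (a) to $z$ and to $\xi^0$ gives
$$\|z-\xi^0\|_{\Sigma_j^{-1}}\le2d(15+S/\lambda_j)+2d(26+S/\lambda_j)\le82d(1+S/\lambda_j). \tag{6.2}$$

Let $w,w'$ be opposite test points at level $j$. For $t\in I$, expand $\langle w-w',y-y^0\rangle$ into four products based at $(u_t,v_t)$. Apply theorem 4 to the reference pairs in $\{w,w'\}\times\{z',\bar u\}$, and average over $t$. This gives
$$|\langle w-w',y-y^0\rangle|\le2\alpha\big(\bar U(w)+\bar U(w')+\bar D(z')+\bar D(\bar u)+2\eta\big).$$
Now $\bar D(z')-\bar D(\bar u)=D(\bar u,z')\ge0$. By (6.1), the right side is at most $44\alpha(S+\lambda_j)$. Since $w-w'$ runs through the columns of $\frac12\Sigma_j^{1/2}$,
$$\|y-y^0\|_{\Sigma_j}\le88\sqrt d\,\alpha(S+\lambda_j). \tag{6.3}$$

Finally define
$$M_j=\sum_{l=j}^J\Sigma_l^{-1},\qquad|\xi|_j=\frac{\|\xi\|_{M_j}}{82d\sqrt{J+1}}.$$
These norms decrease with $j$. Summing the squares of (6.2) over the levels $l\ge j$ gives the first inequality in (5.1). The second follows from (6.3) and $M_j^{-1}\preceq\Sigma_j$. ∎

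**Algorithm for problem PS**

0. Give every term the frame $\xi^0=y^0=0$, $|\cdot|_j=|\cdot|$.
1. Run $J$ stages. In every step all terms take part in one common problem DF. After each stage, each term renews its frame by theorem 6.
2. Return the weighted average $\bar x$ of all solutions of DF, giving those of stage $k$ weight proportional to $2^k$.

*Proof of theorem 1.* Fix a term and any reference pair. In the initial frame the pair has size $S_0=9$. Let $S_k$ be the size given by theorem 6 after stage $k$. By theorem 5 and the choice of $T$,
$$\frac1T\sum_{t\text{ in stage }k}\Gamma(\xi_t,y_t)\ge\tfrac12S_k-\tfrac14S_{k-1}-12\eta .$$
Multiply by $2^k$ and sum. The sizes telescope to $2^{J-1}S_J-S_0/2\ge-9/2$. The weighted average of $\Gamma$ is therefore at least
$$-12\eta-\tfrac92\,2^{-J}\ge-\epsilon .$$
This holds for all reference pairs at once, so lemma 1 shows that $\bar x$ is an $\epsilon$-solution.

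There are $JT=O(p^2d^3\Lambda^{5/2}(1+K))$ steps. Each term applies theorem 3 at most $J(T+J+1)$ times. An application takes $O(d^2\Lambda)$ cycles, and the terms work simultaneously. This gives the stated count. ∎

**Corollary.** *Suppose in addition that, for some $R\ge1$ and all $s\ge2$, the derivatives of order $s$ of the $f_i$ in unit directions are bounded by $s!R^s$ on $2B$. Then $O(Rd^5\Lambda^7)$ cycles suffice.*

*Proof.* Take $p=\lceil\Lambda\rceil$ and $L=(p+1)!R^{p+1}$. Then $K\le e(p+1)R$. ∎

## 7. A lower bound

We hide a path in a layered network, as in pointer chasing [17]. Nodes share terms according to a polynomial design [18]. Each pointer is spread over many terms by a linear secret sharing code [19]. Smoothing by repeated averaging follows [20]. The notation of sections 3–6 is not used here.

*Proof of theorem 2.* We may assume that the claimed bound is positive. Let $k$ be the largest power of two with $6dpk\le K$, and put
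$$T=\lfloor10^{-10}k^{(d-2)/(d+2)}\rfloor,\qquad\gamma=200T/k,\qquad\delta=1/(6k).$$
Let $M$ be a power of two between $400T^2$ and $800T^2$. Since $k\ge10^{10}T^{1+4/(d-2)}$, we have
$$\gamma\le1/16,\qquad M\le k^2,\qquad M\le(4\sqrt\gamma)^{-(d-2)}.$$
There are thus $M$ unit vectors in $E^{d-1}$ with mutual distances at least $4\sqrt\gamma$. To obtain them, take a maximal separated set in the unit ball of $E^{d-2}$ and lift it to a hemisphere. We show that $T-1$ cycles do not suffice.

*The design and the code.* Let $\mathcal V$ be an additive group of $Mk$ polynomials of degree at most two over the field $\mathbb F_k$, containing the constants. Two distinct members agree at no more than two arguments. For each $a,b\in\mathbb F_k$, exactly $M$ members satisfy $u(a)=b$.

Identify $\mathcal V$ with a binary vector space, whose dimension is at most $k/10$. Let $\mathcal R=\mathbb F_2^{k/2}$. There are linear maps $c:\mathcal R\to\mathbb F_2^k$ and $\pi:\mathcal R\to\mathcal V$ such that

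(i) if $r\ne r'$, then $c(r)$ and $c(r')$ differ in more than $k/20$ coordinates;

(ii) for uniform $r$, the value $\pi(r)$ is uniform given any $k/20$ or fewer coordinates of $c(r)$.

Indeed, choose the maps at random. There are at most $2^{0.29k}$ sets of at most $k/20$ coordinates. Hence (i) fails with probability at most $2^{0.5k+0.29k-k}$. Property (ii) holds unless some nontrivial sum of such coordinates and of coordinates of $\pi$ vanishes identically. This has probability at most $2^{0.29k+0.1k-0.5k}$. The two probabilities total less than one. Index the coordinates of $c$ by $\mathbb F_k$.

*The known data.* For $1\le j\le T$, $u\in\mathcal V$ and $r\in\mathcal R$, an arc $(j,u,r)$ leads from node $(j,u)$ to node $(j+1,\pi(r))$. Let $F$ be the set of unit flows from a fixed node $(1,u_1)$ to layer $T+1$. Put $h=0$.

There are $m=2Tk^2$ terms of equal weight $1/m$. They are indexed by $i=(j,a,b,\nu)$, with $a,b\in\mathbb F_k$ and $\nu\in\{0,1\}$. Within term $i$, assign the separated unit vectors $e_u$ to the $M$ polynomials with $u(a)=b$. Put
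$$A_ix=\frac12\sum_{u(a)=b}\ \sum_{c_a(r)=\nu}x_{j,u,r}\,(e_u,1)\in B .$$

*The hidden terms.* Give each node $(j,u)$ with $j\le T$ an independent uniform label $r_{j,u}\in\mathcal R$. The *true path* follows the labels, so $u_{j+1}=\pi(r_{j,u_j})$. Call $u$ *forbidden* in term $i$ if $u(a)=b$ and $c_a(r_{j,u})\ne\nu$.

On points $(\xi,s)\in E^{d-1}\times E^1$ define
$$\ell_u=\langle e_u,\xi\rangle-(1-\gamma)s,\qquad g_0=\max\{3\delta,\,2(|\xi|-s)\},$$
$$g_i=\max\Big\{g_0,\ \max_{u\text{ forbidden}}\ell_u\Big\}-3\delta .$$
The function $g_i$ is nonnegative, convex and 3-Lipschitz. Obtain $G_i$ by averaging it $p$ times over balls of radius $\delta/p$. By Jensen's inequality, $G_i\ge g_i$.

Averaging a function bounded by one over balls of radius $\varrho$ gives a $(d/\varrho)$-Lipschitz function. Hence the $p$th directional derivatives of $G_i$ are $3(dp/\delta)^p$-Lipschitz. The functions
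$$f_i=YG_i,\qquad Y=\frac L3\Big(\frac\delta{dp}\Big)^p,$$
therefore satisfy assumption 2.

*An $\epsilon$-solution reveals the path.* For the flow along the true path, $A_ix$ is either zero or $\frac12(e_u,1)$ with $u$ not forbidden. At such a point $2(|\xi|-s)$ and all forbidden $\ell_u$ are nonpositive. So $g_i$ vanishes within distance $\delta$ of it, and $\min P=0$.

For any flow, let $\Delta_j$ be the amount leaving $(j,u_j)$ by arcs other than the true one, and put $\Delta=\sum_j\Delta_j$. Every true arc carries at least $1-\Delta$. In every layer, at most $\Delta$ passes through nodes off the path.

For each $j$ and $a$, select the term
$$i=(j,\ a,\ u_j(a),\ 1-c_a(r_{j,u_j})),$$
in which $u_j$ is forbidden. In $2\ell_{u_j}(A_ix)$, the arcs leaving $u_j$ which appear have coefficient $\gamma$. All other coefficients are at least $-2$. Each wrong arc leaving $u_j$ appears for more than $k/20$ values of $a$. Each arc leaving another node appears for at most two. Summing over the $Tk$ selected terms,
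$$2\sum\ell_{u_j}(A_ix)\ge(\gamma k/20-4T)\Delta=6T\Delta .$$
If $\Delta\ge1/2$, it follows that
$$P(x)\ge\frac Ym(3T\Delta-3\delta Tk)\ge\frac Y{2k^2}>\frac L{(6dpk)^{p+2}}\ge\epsilon .$$
An $\epsilon$-solution thus sends more than half a unit along every true arc.

*An evaluation reveals at most one bit.* Suppose $\ell_u\ge g_0$ at $(\xi,s)$. Eliminating $s$ between $\ell_u\ge0$ and $\ell_u\ge2(|\xi|-s)$ gives
$$\langle e_u,\xi\rangle\ge(1-\gamma)|\xi| .$$
The second of these inequalities also gives $s\ge|\xi|/(1+\gamma)$, whence $3\delta\le\ell_u\le2\gamma|\xi|$.

Thus $|\xi|\ge3\delta/(2\gamma)$, and $\xi/|\xi|$ is within $\sqrt{2\gamma}$ of $e_u$. For different $u$, the sets $\{\ell_u\ge g_0\}$ are consequently at distance at least
$$\frac{3\delta}{2\gamma}(4-2\sqrt2)\sqrt\gamma>6\delta .$$
A ball of radius $2\delta$ meets at most one of them. So, near any point, $f_i$ depends on at most one bit $c_a(r_{j,u})$. The point and the term determine which bit this is.

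*The path is learned slowly.* It suffices to consider a deterministic algorithm against the random labels. In each cycle give it the bits just described. Call a node *exposed* once more than $k/20$ of its bits have been requested, and then reveal its whole label.

Given all revealed information, the labels are independent, and each is uniform subject to what is known about it. By (ii), the successor of an unexposed node is uniform on $\mathcal V$.

A cycle requests at most $2k^2$ bits per layer. In $T-1$ cycles fewer than $40kT$ nodes per layer are exposed. This is a fraction at most $40T/M\le1/(10T)$ of the layer.

Before any cycle, the revealed information determines the first unexposed node of the true path. It also determines which nodes will be exposed after that cycle. The successor of the first unexposed node is among these with probability at most $1/(10T)$. Unless this happens, the first unexposed node advances by at most one layer.

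With probability at least $9/10$, therefore, an unexposed node remains on the true path after $T-1$ cycles. An $\epsilon$-solution would identify the successor of the first such node, which has probability at most $1/|\mathcal V|$. The probability of success is at most $1/10+1/|\mathcal V|<1/2$. Since $k>K/(12dp)$, the theorem follows. ∎

## 8. Summary and conclusions

For smooth convex terms of few bounded variables, separate linearization improves the rate itself. With $p$ and $d$ fixed, the error after $N$ cycles is $N^{-(p+2)}$ up to logarithms, whatever the number of terms and their coupling. The exponent is the best one valid for all $d$. Theorems 1 and 2 do not determine the exact exponent for a given small $d$.

The bound on every $|A_ix|$ is essential. In section 7 the solution has $R^2=\sum\omega_i|A_ix^*|^2=1/(4k)$. For $p=1$ and $d$ of order $\ln k$, the error forced there is $LR^2/T^2$ up to logarithms. A mean square bound on the solution thus permits no better power than ordinary acceleration.

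The results count cycles only. Each DF is an explicit convex program, and each center requires moments of a log-concave density in $d$ variables. Both are assumed to be computed exactly, and no claim is made about running time. Terms which become infinite, such as true barrier terms, fall outside assumption 2. We do not know whether the same rate is possible when all terms must be linearized at one common feasible point, as they are in [1].
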